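# The complexity of Bregman and anisotropic proximal splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that minimize a sum of two convex functions from $k$ evaluations of their Bregman proximal mappings, or of their anisotropic proximal mappings, for one fixed kernel. The kernel is arbitrary, provided that it and its conjugate are bounded and uniformly convex on bounded sets. The error is the objective gap plus the constraint violation. On an infinite-dimensional $L_p$ with $1<p<\infty$ and $1/p+1/q=1$, the least worst-case error has order $k^{-1/2-1/\max\{p,2\}}$ for Bregman mappings and $k^{-1/2-1/\max\{q,2\}}$ for anisotropic ones. The same orders hold for two-set feasibility with Bregman projections and with nearest-point projections, respectively. For superreflexive $X$, both kinds of mappings reach the Euclidean order $1/k$ on $\ell_2(X)$ if and only if $X$ is isomorphic to a Hilbert space.

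## 1 Introduction

The proximal average [3] replaces a sum of convex functions by one function whose proximal mapping is an average of the individual ones. Yu [23] used it to minimize a sum of Lipschitz functions with error $O(1/k)$ after $k$ proximal steps, where subgradient methods give only $O(1/\sqrt k)$.

Wang and Bauschke [21] extended the proximal average to Bregman distances and pointed to possible algorithmic consequences. Their theory involves two operators: the Bregman proximal mapping and its dual partner, the anisotropic proximal mapping of Combettes and Reyes [5] (see also [10]). For indicator functions and powers of a norm, these are the two classical projections in Banach spaces, the Bregman projection and the nearest-point projection [1].

We ask whether the rate $1/k$ survives outside Euclidean geometry, and which of the two operators should be used. In $L_p$ the answer is the following table. Each entry is the least worst-case error, up to constants depending on $p$, over all deterministic methods and all kernels satisfying A1 and A2 below.

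| | $1<p\le2$ | $2\le p<\infty$ |
|---|---|---|
| Bregman mappings | $k^{-1}$ | $k^{-1/2-1/p}$ |
| Anisotropic mappings | $k^{-1/2-1/q}$ | $k^{-1}$ |

Thus, for $p\ne2$, exactly one of the operators retains the Euclidean rate. Under the hypotheses of [21, Theorems 3.3 and 5.1], the envelopes of the Bregman proximal average and of its dual version are computed from one proximal step on each function. Methods that work through these envelopes, with any weights, step sizes or momentum, are therefore of the type considered here.

The closest earlier lower bound is the Euclidean $\Omega(1/k)$ bound of Woodworth and Srebro [22]; see also [12]. The non-Euclidean bounds of [18, 7] concern local oracles, and proximal mappings are not local. In the Bregman lower bound of [6], the adversary builds the kernel. Here the designer of the method chooses it.

For Lipschitz functions, the two slow exponents in the table are those obtained from smoothing followed by the gradient methods of [17]. We do not regard these upper bounds as new in substance. The new points are that no kernel improves them in one half of the table, and that a fixed kernel improves them to $1/k$ in the other half.

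**Outline of the paper.** Section 2 contains standard facts and a comparison of random variables in the convex order. Section 3 proves the lower bounds in general superreflexive spaces. Section 4 gives matching methods in $L_p$. Section 5 characterizes Hilbert spaces and records the limits of the results.

**Notation and standing assumptions.** Since we want dimension-free rates, $Y$ is an infinite-dimensional superreflexive real Banach space. We write $\Gamma_0(Y)$ for its proper lower semicontinuous convex functions, and
$$D_h(x,y)=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle .$$
Call a real-valued convex function $h$ *regular* if it is bounded on bounded sets and, for all $R,\delta>0$, there is $\omega>0$ such that
$$h\Big(\frac{x+y}2\Big)\le\frac{h(x)+h(y)}2-\omega\quad\text{whenever }\|x\|,\|y\|\le R,\ \|x-y\|\ge\delta. \tag{1}$$
A *kernel* is a function $\phi$ with the following properties.

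- **A1** $\phi$ is regular on $Y$.
- **A2** $\phi^*$ is regular on $Y^*$.

Examples are $|\cdot|^a/a$ with $a>1$, for any equivalent uniformly convex and uniformly smooth norm $|\cdot|$; see [24, Chapter 3]. We assume no symmetry, separability or second derivative.

**Definition 1.1.** For $f\in\Gamma_0(Y)$, $y\in Y$ and $\lambda>0$, put
$$\operatorname{prox}^\phi_\lambda f(y)=\operatorname*{argmin}_x\Big(f(x)+\frac1\lambda D_\phi(x,y)\Big),\qquad
\operatorname{aprox}^\phi_\lambda f(y)=\operatorname*{argmin}_x\Big(f(x)+\lambda\phi\Big(\frac{y-x}\lambda\Big)\Big).$$

We index the two functions by a sign $s\in\{+,-\}$, identified with $\pm1$.

**Definition 1.2.** An *instance* is a pair $f_+,f_-\in\Gamma_0(Y)$ whose sum is finite somewhere in the closed unit ball. The *error* of $x\in Y$ is
$$\operatorname{err}(x)=\sum_{s}\inf_u\big(f_s(u)+\|u-x\|\big)-\inf_{\|u\|\le1}(f_++f_-)(u).$$

For $1$-Lipschitz functions this is the objective gap relative to the unit ball. For indicator functions of sets $C^\pm$ it is $\operatorname{dist}(x,C^+)+\operatorname{dist}(x,C^-)$.

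**Definition 1.3.** A *Bregman method* makes $k$ calls and then outputs a point $\hat x\in Y$. In each call it chooses $(s,y,\lambda)$ and receives $a=\operatorname{prox}^\phi_\lambda f_s(y)$ and $f_s(a)$. Its choices are arbitrary deterministic functions of the earlier answers. Let $E_k^B(\phi)$ be the infimum over methods of the supremum over instances of $\operatorname{err}(\hat x)$. *Anisotropic methods* and $E_k^A(\phi)$ are defined in the same way with $\operatorname{aprox}$.

## 2 Auxiliary results

### 2.1 Standard facts

**Fact 2.1** [24]. Regular functions are Lipschitz on bounded sets. A kernel and its conjugate are $1$-coercive and Gâteaux differentiable, with $\nabla\phi^*=(\nabla\phi)^{-1}$. Hence both mappings in Definition 1.1 are everywhere defined and single-valued, and
$$a=\operatorname{prox}^\phi_\lambda f(y)\iff\lambda^{-1}\big(\nabla\phi(y)-\nabla\phi(a)\big)\in\partial f(a),$$
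$$a=\operatorname{aprox}^\phi_\lambda f(y)\iff a=y-\lambda\nabla\phi^*(g)\text{ for some }g\in\partial f(a).$$

**Fact 2.2.** Let $Z$ be an infinite-dimensional superreflexive space.

1. (Dvoretzky; Maurey–Pisier; see [14].) The space $\ell_r$ is finitely representable in $Z$ for $r=2$, and for the finite number $r=\inf\{a: Z\text{ has cotype }a\}$.
2. (Krein–Krasnoselskii–Milman; see [13, Section 2.c].) If $S,M\subseteq Z$ are subspaces with $\dim S<\infty$ and $\dim M>\dim S$, then some unit vector of $M$ has distance $1$ from $S$.
3. (Pisier; Kwapień; see [14, 9].) If $Z$ and $Z^*$ have Gaussian cotype $2$, then $Z$ is isomorphic to a Hilbert space.

**Fact 2.3** (concentration in product spaces; see [11]). Let $\Phi_N$ be a measurable function of $N$ independent variables. Suppose that changing a fraction $x$ of the variables changes $\Phi_N$ by at most $Cx^a$, where $C,a>0$ do not depend on $N$. Then $\Phi_N-\mathbb E\Phi_N\to0$ in probability, at a rate depending only on $C$ and $a$.

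### 2.2 A comparison in the convex order

Fix $n\ge1$. Let $J$ be uniform on $\{0,\dots,n\}$, let $U$ be uniform on $[-1,1]$, and let $\sigma_j,\sigma_j'$ $(1\le j\le n)$ be uniform random signs, all independent. Define
$$b=U1_{\{J=0\}}+3U1_{\{J\ne0\}},\qquad d_j=\sigma_j1_{\{J=j\}},\qquad e_j=\tfrac14\sigma'_j1_{\{J=0\}}. \tag{2}$$
The $d_j$ have disjoint supports, whereas the $e_j$ share one support. The next lemma shows that a step along $e_j$ is nevertheless no more costly, for any convex function.

**Lemma 2.4.** Fix $j$, and let $W=b+\sum_{i\ne j}(\mu_id_i+\nu_ie_i)$ with real coefficients and $\sum|\nu_i|\le1$. For every convex $g:\mathbb R\to\mathbb R$ and $\beta\in[0,1]$,
$$\mathbb Eg(W+2\beta e_j)\le\mathbb Eg(W+\beta d_j).$$

*Proof.* On a bounded interval, $g$ is an affine function plus a nonnegative mixture of the functions $|\cdot-c|$. So we may assume $g=|\cdot-c|$. For $a\ge0$,
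$$\tfrac12\big(g(x+a)+g(x-a)\big)-g(x)=(a-|x-c|)_+,$$
and the right side has integral $a^2$ in $x$.

On $\{J=0\}$ we have $W=U+H$, with $H$ independent of $(U,\sigma_j')$ and $|H|\le1/4$. Therefore
$$(n+1)\,\mathbb E[g(W+2\beta e_j)-g(W)]=\mathbb E\big(\beta/2-|U+H-c|\big)_+ .$$
This is at most $\beta^2/8$, and it is zero if $|c|>2$.

On $\{J=j\}$ we have $W=3U$. Therefore
$$(n+1)\,\mathbb E[g(W+\beta d_j)-g(W)]=\mathbb E(\beta-|3U-c|)_+ .$$
This is nonnegative, and it equals $\beta^2/6$ if $|c|\le2$. ∎

## 3 Lower bounds for every kernel

In this section $Z$ is $Y$ or $Y^*$, and $r'=r/(r-1)$.

**Definition 3.1.** A *$k$-configuration* for $Z$ consists of $r\in[2,\infty)$, integers $1\le L\le n$ with $k\le Ln$, and unit vectors $v_1,\dots,v_L$ spanning a normed space $E$. Repetitions are allowed. We require that $\ell_r^N(E)$ embeds in $Z$ with distortion at most $2$ for every $N$. The *value* of the configuration is
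$$\varepsilon=\frac{2^{-12}}{\rho\,L^{1/r'}n^{1/2+1/r}},\qquad\text{where }\ \rho=\Big(\mathbb E\Big\|\sum_{l=1}^L\sigma_lv_l\Big\|^r\Big)^{1/r}\ge1. \tag{3}$$

### 3.1 A game with polytopes

Let $\mathcal H$ be a finite family of regular Gâteaux differentiable functions on $Z$. In round $t=1,\dots,k$, a player names a sign $s_t$, a function $h_t\in\mathcal H$ and a functional $\ell_t\in Z^*$. The opponent shows a polytope $Q_t\subseteq Z$. The player then names $\tau_t\in\mathbb R$. Put
$$a_t=\operatorname*{argmin}_{Q_t}(h_t-\tau_t\ell_t),\qquad g_t=\nabla h_t(a_t)-\tau_t\ell_t,\qquad A^s=\{a_t:s_t=s\}.$$

**Proposition 3.2.** Suppose that $Z$ has a $k$-configuration of value $\varepsilon$. Against every deterministic player, the opponent can play so that, for some $m\in Z$ and some $\theta\in Z^*$ with $\|\theta\|\le1$, the following hold.

1. The point $m$ and all points of $Q_1,\dots,Q_k$ are nonzero and have norm at most $1/2$.
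2. $|\theta(m)|\le\varepsilon$, and $s\,\theta(a)\ge\varepsilon$ for every $a\in A^s$.
3. $A^{s_t}\cup\{m\}\subseteq Q_t+(\ker\ell_t\cap\ker g_t)$ for every $t$.

In each round the opponent will offer two new vertices. One is a step forward, towards $m$. The other is a step sideways, away from the answers of the opposite sign. Lemma 2.4 forces the minimizer to give the sideways vertex at least about as much weight as the forward one.

Hiding new vectors in the kernels of old functionals is the resisting oracle technique of [18]. Using concentration to control an arbitrary function on a random subspace is the idea of Milman's proof of Dvoretzky's theorem [14].

*Proof.* Let $\Lambda$ be a common Lipschitz constant for $\mathcal H$ on the unit ball. Let $\omega$ satisfy (1) for all $h\in\mathcal H$, with $R=1$ and $\delta=\varepsilon/(3k)$. Fix $\eta>0$ such that
$$(2k+1)\eta\le\varepsilon/4,\qquad(1+2k\Lambda)\eta<\omega. \tag{4}$$

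*Step 1: random vectors.* Give $E^N$ the norm $\|x\|=(N^{-1}\sum_i\|x(i)\|^r)^{1/r}$. Choose a linear map $T:E^N\to Z$ with
$$\frac{\|x\|}{20\rho}\le\|Tx\|\le\frac{\|x\|}{10\rho}.$$
Take independent copies of the variables of Section 2.2, indexed by $(l,i)$ with $l\le L$ and $i\le N$. Assign distinct pairs $(l,j)$, with $l\le L$ and $j\le n$, to the rounds $t$. Define random elements of $E^N$ by
$$\mathbf b(i)=\sum_lb^{l,i}v_l,\qquad\mathbf d_t(i)=d_j^{l,i}v_l,\qquad\mathbf e_t(i)=e_j^{l,i}v_l .$$
Let $\Pi=\{(\mu,\nu)\in[0,1]^k\times\mathbb R^k:\sum|\nu_t|\le1\}$. For parameters in $\Pi$ write
$$\mathbf w=\mathbf b+\sum_t(\mu_t\mathbf d_t+\nu_t\mathbf e_t).$$

In each coordinate of $\mathbf w$, the coefficients of $v_1,\dots,v_L$ are independent, symmetric and bounded by $4$. The contraction principle gives $\mathbb E\|\mathbf w\|\le4\rho$. Jensen's inequality gives $\mathbb E\|\mathbf w\|\ge\mathbb E\|\mathbf b(1)\|\ge\mathbb E|b|\ge1/2$. Hence
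$$\frac1{40\rho}\le\mathbb E\|T\mathbf w\|\le\frac25. \tag{5}$$

Suppose that the parameters of $\mathbf w$ vanish from index $t$ on. For $h\in\mathcal H$, a sign $s$ and $0\le\alpha\le\beta\le1$, we have
$$\begin{aligned}\mathbb Eh\big(T(\mathbf w+(\alpha+\beta)s\mathbf e_t)\big)&\le\mathbb Eh\big(T(\mathbf w+2\beta\mathbf e_t)\big)\\&\le\mathbb Eh\big(T(\mathbf w+\beta\mathbf d_t)\big)\le\mathbb Eh\big(T(\mathbf w+\beta\mathbf d_t+\alpha s\mathbf e_t)\big).\end{aligned} \tag{6}$$
The first and last inequalities hold because these expectations are even convex functions of the coefficient of $\mathbf e_t$. For the middle one, replace one coordinate $i$ at a time. Conditionally on all copies other than $(l,i)$, the function $h\circ T$ is convex in the coefficient of $v_l$ in coordinate $i$, and Lemma 2.4 applies.

*Step 2: a good event.* Choose norm-one functionals $v_l^*\in E^*$ with $v_l^*(v_l)=1$, and put
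$$\Theta(i)=\sum_l1_{\{J^{l,i}=0\}}\Big(\sum_j(\sigma_j')^{l,i}\Big)v_l^* .$$
Independence of the signs gives
$$\mathbb E\langle\mathbf b(i),\Theta(i)\rangle=\mathbb E\langle\mathbf d_t(i),\Theta(i)\rangle=0,\qquad\mathbb E\langle\mathbf e_t(i),\Theta(i)\rangle=\frac1{4(n+1)}.$$
Let $K$ be the number of $l$ with $J^{l,i}=0$. Since $r'\le2$, the expectation of $\|\Theta(i)\|^{r'}$ given the labels $J$ is at most $(K\sqrt n)^{r'}\le K^2n^{r'/2}$. Since $L\le n$, we have $\mathbb EK^2\le2L/(n+1)$. Thus
$$\big(\mathbb E\|\Theta(i)\|^{r'}\big)^{1/r'}\le\kappa:=2\sqrt n\,\big(L/(n+1)\big)^{1/r'}.$$
On the range of $T$ define
$$\theta(Tx)=\frac1{40\rho\kappa N}\sum_i\langle x(i),\Theta(i)\rangle,\qquad\text{and put }\ \gamma=\frac1{160\rho\kappa(n+1)} .$$
By (3), $\gamma\ge4\varepsilon$. By Hölder's inequality and the law of large numbers, with probability tending to one as $N\to\infty$,
$$\|\theta\|\le1,\quad|\theta(T\mathbf b)|\le\eta,\quad|\theta(T\mathbf d_t)|\le\eta,\quad|\theta(T\mathbf e_t)-\gamma|\le\eta\quad(t\le k). \tag{7}$$

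Each coordinate of $\mathbf w$ has norm at most $4L$. Changing the variables of a fraction $x$ of the indices $i$ therefore changes $\mathbf w$ by at most $8Lx^{1/r}$. So Fact 2.3 applies to $h(T\mathbf w)$ for $h\in\mathcal H\cup\{\|\cdot\|\}$. These quantities are Lipschitz in $(\mu,\nu)$, uniformly in $N$. Using a finite net in $\Pi$, we get, with probability tending to one,
$$|h(T\mathbf w)-\mathbb Eh(T\mathbf w)|\le\eta\quad\text{for all }(\mu,\nu)\in\Pi\text{ and }h\in\mathcal H\cup\{\|\cdot\|\}. \tag{8}$$
The event that (7) and (8) hold does not depend on the player.

*Step 3: the opponent's moves.* Put $m_0=T\mathbf b$. In round $t$, let $M_t$ be the common kernel of $\ell_1,\dots,\ell_t,g_1,\dots,g_{t-1}$. Let $\tilde d_t$ and $\tilde e_t$ be points of $M_t$ nearest to $T\mathbf d_t$ and $T\mathbf e_t$, chosen by a fixed rule. Define
$$m_t=m_{t-1}+\tilde d_t,\qquad u_t=m_{t-1}+s_t\tilde e_t,$$
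$$Q_t=\operatorname{conv}\big(\{a_{t'}:t'<t,\ s_{t'}=s_t\}\cup\{u_t,m_t\}\big).$$

Fix the values of all copies of $U$ and $J$. Only finitely many signs remain random, so no measurability of the player is needed. The space $M_t$ depends only on the signs of earlier rounds.

Let $g\in M_t^\perp$ have norm one. Then $g(T\mathbf d_t)=\sum_ic_i\sigma_j^{l,i}$, where $\sum|c_i|\le1$ and $|c_i|\le N^{-1/r}$, because $\|T\|\le1$. Given the past, its second moment is thus at most $N^{-1/r}$.

The distance of a point $x$ from $M_t$ is at most $\sum_g|g(x)|$, where $g$ runs through an Auerbach basis of $M_t^\perp$. Hence
$$\mathbb E\|\tilde d_t-T\mathbf d_t\|\le2kN^{-1/(2r)},$$
and likewise for $\tilde e_t$. These bounds are uniform in the fixed values.

Take $N$ large, and choose the values of $U$ and $J$ so that (7) and (8) hold with conditional probability at least $1/2$. By Markov's inequality, some choice of signs satisfies (7), (8) and
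$$\|\tilde d_t-T\mathbf d_t\|\le\eta,\qquad\|\tilde e_t-T\mathbf e_t\|\le\eta\qquad(t\le k). \tag{9}$$
The opponent uses this choice. Put $m=m_k$, and extend $\theta$ to $Z$ by the Hahn–Banach theorem.

*Step 4: verification.* By (9), every convex combination of the vertices $m_t,u_t$ lies within $2k\eta$ of the corresponding point $T\mathbf w$, whose parameters belong to $\Pi$. Assertion 1 follows from (4), (5) and (8).

For assertion 3, note that all vertices created after round $t$ lie in $m_t+(\ker\ell_t\cap\ker g_t)$. The answers of sign $s_t$ up to round $t$ lie in $Q_t$, as does $m_t$. Later answers of that sign are convex combinations of these answers and the later vertices.

It remains to prove assertion 2. By (4), (7) and (9),
$$|\theta(m_t)|\le\varepsilon/4,\qquad|\theta(u_t)-s_t\gamma|\le\varepsilon/4. \tag{10}$$
In particular $\|u_t-m_t\|\ge\varepsilon$. Write $a_t$ as a convex combination
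$$a_t=(1-\alpha-\beta)y+\alpha u_t+\beta m_t,$$
where $y$ is a convex combination of earlier answers of sign $s_t$. If there are none, then $\alpha+\beta=1$. We claim that
$$\beta-\alpha\le\frac1{3k}. \tag{11}$$

Suppose not, and let $a'=(1-\alpha-\beta)y+(\alpha+\beta)u_t\in Q_t$. Then $\|a'-a_t\|\ge\varepsilon/(3k)$ and $\ell_t(a')=\ell_t(a_t)$. With $w=(1-\alpha-\beta)y+(\alpha+\beta)m_{t-1}$, we have
$$a'=w+(\alpha+\beta)s_t\tilde e_t,\qquad a_t=w+\beta\tilde d_t+\alpha s_t\tilde e_t .$$
These points correspond to the first and last terms of (6). Since (8) holds simultaneously for all parameters, (6), (8) and (9) give
$$h_t(a')-h_t(a_t)\le2(1+2k\Lambda)\eta<2\omega.$$
By (1), the function $h_t-\tau_t\ell_t$ is smaller at $(a_t+a')/2$ than at $a_t$. This contradiction proves (11).

By induction, $a_t$ is a convex combination of vertices $u_{t'},m_{t'}$ with $s_{t'}=s_t$, in which the total weight of the $m_{t'}$ exceeds that of the $u_{t'}$ by at most $t/(3k)\le1/3$. The $u_{t'}$ therefore carry weight at least $1/3$. By (10),
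$$s_t\theta(a_t)\ge\gamma/3-\varepsilon/4\ge\varepsilon.\qquad∎$$

### 3.2 Hard instances

**Theorem 3.3 (lower bounds).** Let $\phi$ be any kernel on $Y$.

1. If $Y$ has a $k$-configuration of value $\varepsilon$, then $E^B_k(\phi)\ge\varepsilon$. Indicator functions of polytopes suffice as instances.
2. If $Y^*$ has a $k$-configuration of value $\varepsilon$, then $E_k^A(\phi)\ge\varepsilon$. Piecewise linear $1$-Lipschitz functions suffice as instances.
3. Suppose, in addition to the hypothesis of 2, that $\phi=|\cdot|^a/a$ for an equivalent uniformly convex and uniformly smooth norm. Then indicator functions of polyhedra also suffice.

*Proof.* In each case we turn a given method into a player, apply Proposition 3.2, and let $\hat x$ be the method's output.

Let $S$ be the span of $A^+\cup A^-\cup\{m\}$, and let $M$ be the common kernel of $\theta$ and all $\ell_t,g_t$. When $Z=Y$, enlarge $S$ to contain $\hat x$. When $Z=Y^*$, intersect $M$ with $\ker\hat x$. By Fact 2.2(2) and the Hahn–Banach theorem, there are a unit vector $v\in M$ and a norm-one $\chi\in Z^*$ with
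$$\chi|_S=0,\qquad\chi(v)=1.$$
By Proposition 3.2(3) and the optimality of $a_t$,
$$g_t(w-a_t)\ge0\quad\text{for all }w\in\operatorname{conv}\big(A^{s_t}\cup(m+\mathbb Rv)\big). \tag{12}$$

*Part 1.* Take $Z=Y$. For a call $(s,y,\lambda)$, play $s_t=s$, $h_t=\phi$, $\ell_t=\nabla\phi(y)$ and $\tau_t=1$. Give the method the point $a_t$ and the value $0$. Put
$$C^s=\operatorname{conv}\big(A^s\cup\{m+v/2\}\big).$$
These sets meet in the unit ball. By (12), every $a_t$ is the true Bregman projection onto $C^{s_t}$. So the method outputs $\hat x$ on this instance.

We have $\theta+4\varepsilon\chi\ge\varepsilon$ on $C^+$ and $\theta-4\varepsilon\chi\le-\varepsilon$ on $C^-$. Both functionals have norm at most $2$, and they agree at $\hat x$. Hence $\operatorname{dist}(\hat x,C^+)+\operatorname{dist}(\hat x,C^-)\ge\varepsilon$.

*Part 2.* Take $Z=Y^*$. For a call $(s,y,\lambda)$, play $s_t=s$, $h_t(w)=\phi^*(-sw)$, $\ell_t=-sy$ and $\tau_t=1/\lambda$. Give the method the point
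$$x_t=y-\lambda\nabla\phi^*(-sa_t)$$
and the value $-s\langle x_t,a_t\rangle$. Note that $g_t=sx_t/\lambda$. Put
$$C^s=\operatorname{conv}\big(A^s\cup\{m+sv/2\}\big),\qquad f_s(x)=\max_{w\in C^s}\big(-s\langle x,w\rangle\big).$$
These functions are $1$-Lipschitz. By (12), the maximum defining $f_s(x_t)$ is attained at $a_t$. Thus $-sa_t\in\partial f_s(x_t)$, and all answers are correct by Fact 2.1.

The point $x^*=(\theta+4\varepsilon\chi)/2$ lies in the unit ball of $Y$ and satisfies
$$s\langle x^*,w\rangle\ge\varepsilon/2\qquad(w\in C^s). \tag{13}$$
Hence $(f_++f_-)(x^*)\le-\varepsilon$. On the other hand, $(f_++f_-)(\hat x)\ge-\langle\hat x,v\rangle=0$.

*Part 3.* For an indicator function, $\operatorname{aprox}$ is the $|\cdot|$-nearest-point map for every $a$ and $\lambda$. So we may take $\phi=|\cdot|^2/2$. For $Q\subseteq Y^*$ let
$$P^s(Q)=\{x\in Y:s\langle x,w\rangle\ge\varepsilon/2\text{ for all }w\in Q\}.$$
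For a call with sign $s$ and point $y$, play $s_t=s$, $h_t=\phi^*$ and $\ell_t=-sy$. If $P^s(Q_t)$ is empty or contains $y$, play $\tau_t=0$ and answer $x_t=y$. The empty case does not occur in the play given by Proposition 3.2, since $0\notin Q_t$.

Otherwise, answer with the point $x_t$ of $P^s(Q_t)$ nearest to $y$. The optimality conditions on a polyhedron give $\lambda'>0$ and $w\in Q_t$ with
$$x_t=y-\lambda'\nabla\phi^*(-sw),\qquad s\langle x_t,w\rangle=\varepsilon/2.$$
Play $\tau_t=1/\lambda'$. The derivative of $h_t-\tau_t\ell_t$ at $w$ is $sx_t/\lambda'$, and this functional attains its minimum over $Q_t$ at $w$. So $a_t=w$ and $g_t=sx_t/\lambda'$.

With $C^s$ as in Part 2, take the sets $P^s(C^s)$ as the instance. Both contain $x^*$ by (13). Each $x_t$ lies in $P^{s_t}(Q_t)$ and is a multiple of $\ell_t$ or of $g_t$. Proposition 3.2(3) therefore gives $x_t\in P^{s_t}(C^{s_t})$. If $x_t\ne y$, the constraint given by $a_t$ is active at $x_t$ and certifies that $x_t$ is the nearest point. So all answers are correct.

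Finally, the constraint given by $m+sv/2$ yields
$$\operatorname{dist}\big(\hat x,P^s(C^s)\big)\ge\varepsilon/2-s\langle\hat x,m\rangle.$$
The sum over both signs is at least $\varepsilon$. ∎

**Corollary 3.4.** Let $2\le r<\infty$, let $\phi$ be any kernel, and let $k\ge1$. If $\ell_r$ is finitely representable in $Y$, then
$$E_k^B(\phi)\ge2^{-12}k^{-1/2-1/r}.$$
If $\ell_r$ is finitely representable in $Y^*$, the same bound holds for $E^A_k(\phi)$.

*Proof.* Use the configuration with $E=\mathbb R$, $L=1$ and $n=k$. ∎

By Fact 2.2(1), one may always take for $r$ the infimum of the cotypes of $Y$, or of $Y^*$, respectively.

**Remark 3.5.** Since $\mathcal H$ may be any finite family, parts 1 and 2 of Theorem 3.3 also hold for methods that switch among finitely many kernels fixed in advance.

In Corollary 3.4, the dimension $N$ used in the proof depends on the kernel only through $\Lambda$ and $\omega$. The bounds therefore hold on $\ell_r^N$ and its dual once $N$ is large in terms of $k$, $r$, $\Lambda$ and $\omega$.

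## 4 Matching methods in $L_p$

The methods are predictor–corrector schemes of the kind in [4, 16]. The corrector uses an auxiliary function $V$ on $Y\times Y^*$ and makes no oracle call. Letting $V$ couple the primal and dual variables is an idea of Sherman [20]; see also [8]. Our $V$ for $p<2$ is a variant of the Bellman function of Nazarov and Treil [15].

For $\tau>0$ put
$$R_\tau(x,v)=\sup_{u\in Y}\big(|\langle u,v\rangle|-\tau D_\phi(x+u,x)\big).$$

**Lemma 4.1.** Let $V:Y\times Y^*\to[0,\infty)$ be convex, continuous, Gâteaux differentiable and $1$-coercive, with $V(0)=0$. Suppose that, for some $\eta\ge0$ and all $z=(x,\theta)$, $z'=(x',\theta')$,
$$D_V(z,z')\ge2\tau D_\phi(x,x')+2R_\tau(x',\theta-\theta')-\eta. \tag{14}$$
Start from $z_1=0$. Given $z_t=(x_t,\theta_t)$, let $(a_t^\pm,\theta_t^\pm)$ be any pairs with
$$\theta_t^\pm=\theta_t\mp\tau\big(\nabla\phi(a_t^\pm)-\nabla\phi(x_t)\big). \tag{15}$$
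Define the affine function
$$G_t(x,\theta)=\langle a_t^+-x,\theta_t^+-\theta\rangle-\langle a_t^--x,\theta_t^--\theta\rangle,$$
and let $z_{t+1}$ minimize $V-G_1-\dots-G_t$. Then $G_1+\dots+G_n\le V+n\eta$ for every $n$.

*Proof.* By (15),
$$G_t(x,\theta)=\langle a_t^+-a_t^-,\theta_t-\theta\rangle+\tau\sum_s\langle x-a_t^s,\nabla\phi(a_t^s)-\nabla\phi(x_t)\rangle.$$
The three-point identity bounds the summand by $D_\phi(x,x_t)-D_\phi(a_t^s,x_t)$. Writing $a_t^+-a_t^-=(a_t^+-x_t)-(a_t^--x_t)$, we obtain
$$G_t(z)\le2\tau D_\phi(x,x_t)+2R_\tau(x_t,\theta-\theta_t)\le D_V(z,z_t)+\eta.$$
The function $F_t=V-\sum_{t'<t}G_{t'}$ equals $\min F_t+D_V(\cdot,z_t)$. Hence $F_{t+1}\ge\min F_t-\eta$. Since $\min F_1=0$, the result follows by induction. ∎

Now let $Y=L_p$, where $1<p<\infty$ and $1/p+1/q=1$, and let $\phi_p=\|\cdot\|_p^p/p$. The letters $c,C$ denote positive constants depending only on $p$.

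**Lemma 4.2.** Let $\phi=\phi_p$, $n\ge1$ and $\tau=n^{1/2-1/\max\{p,2\}}$. There is a function $V_p$, independent of $n$ and bounded on bounded sets, such that the hypotheses of Lemma 4.1 hold with $V=\tau V_p$ and $\eta=C\tau/n$.

*Proof.* By homogeneity and compactness, for $a\ge0$ there is $c_a>0$ with
$$\int_0^1(1-t)|x+tu|^a\,dt\ge c_a(|x|^a+|u|^a)\qquad(x,u\in\mathbb R). \tag{16}$$

*Case $p\ge2$.* Taylor's formula and (16) give $D_\phi(x+u,x)\ge c\|u\|_p^p$. Hence
$$R_\tau(x,v)\le C\tau^{1-q}\|v\|_q^q\le C\tau^{1-q}n^{1-q/2}\big(\|v\|_q^2+1/n\big)=C\tau\big(\|v\|_q^2+1/n\big).$$
For the second inequality, distinguish whether $\|v\|_q\le n^{-1/2}$ or not.

Since $q\le2$, the Bregman distance of $\|\cdot\|_q^2$ is at least $(q-1)\|\theta-\theta'\|_q^2$; see [2]. So $V_p(x,\theta)=2\phi(x)+K\|\theta\|_q^2$ works for large $K$.

*Case $p<2$.* Here $\tau=1$ and $q>2$. We first work with scalars. Put
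$$H(x,\theta)=\theta^2\big(x^2+|\theta|^{2q-2}\big)^{1-p/2},\qquad B(x,\theta)=K\big(|x|^p+|\theta|^q\big)+H(x,\theta).$$
The function $H$ is $C^2$ away from the origin, and $H(t^{q-1}x,t\theta)=t^qH(x,\theta)$ for $t>0$. Let $\varrho=|x|^{p-1}+|\theta|$. Compactness of the curve $\varrho=1$ gives
$$H\le C\varrho^q,\quad|H_x|\le C\varrho,\quad|H_\theta|\le C\varrho^{q-1},\quad|H_{x\theta}|\le C,\quad|H_{xx}|\le C\varrho^{2-q}\le C|x|^{p-2}. \tag{17}$$
In particular $B$ is $C^1$ on $\mathbb R^2$.

At $\theta=0$ we have $H_{\theta\theta}=2|x|^{2-p}$. Continuity on the curve $\varrho=1$ and homogeneity therefore give
$$H_{\theta\theta}\ge|x|^{2-p}-C|\theta|^{q-2}.$$
Moreover $2C|uv|\le\frac12|x|^{2-p}v^2+2C^2|x|^{p-2}u^2$. So, for large $K$ and all $x\ne0$, the second derivative of $B$ in the direction $(u,v)$ is at least
$$\tfrac12\Big(|x|^{p-2}u^2+\big(|x|^{2-p}+|\theta|^{q-2}\big)v^2\Big).$$

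Integrate this along the segment from $z'$ to $z$ and use (16). If the segment is not contained in $\{x=0\}$, it meets that line at most once, and we get
$$D_B(z,z')\ge c\big(D_\phi(x,x')+|x'|^{2-p}v^2+|v|^q\big),\qquad v=\theta-\theta'. \tag{18}$$
By continuity, (18) holds for all $z,z'$. In particular $B$ is convex.

With $w=\phi'(x')$ we have $|w|^{q-2}=|x'|^{2-p}$. Hence
$$\sup_u\big(|uv|-D_\phi(x'+u,x')\big)=\max_\pm D_{\phi^*}(w\pm v,w)\le C\big(|x'|^{2-p}v^2+|v|^q\big). \tag{19}$$

Let $V_p(x,\theta)$ be a large multiple of $\int B(x,\theta)$. By (17), it is bounded on bounded sets and Gâteaux differentiable on $L_p\times L_q$, with the pointwise gradient. It is $1$-coercive because $H\ge0$. Integrating (18) and (19) gives (14), even with $\eta=0$. ∎

**Theorem 4.3 (complexity in $L_p$).** Let $Y=L_p$ be infinite-dimensional, with $1<p<\infty$, and let $k\ge2$. For every kernel $\phi$,
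$$E_k^B(\phi)\ge2^{-12}k^{-1/2-1/\max\{p,2\}},\qquad E_k^A(\phi)\ge2^{-12}k^{-1/2-1/\max\{q,2\}}.$$
For the kernel $\phi_p$,
$$E_k^B(\phi_p)\le Ck^{-1/2-1/\max\{p,2\}},\qquad E_k^A(\phi_p)\le Ck^{-1/2-1/\max\{q,2\}}.$$
For $\phi=\phi_p$, all four bounds remain true when the instances are restricted to indicator functions.

*Proof.* The spaces $\ell_p$ and $\ell_2$ are finitely representable in $L_p$, and likewise $\ell_q$ and $\ell_2$ in $L_q$. The lower bounds, including those for indicator functions, follow from Theorem 3.3 with the configuration of Corollary 3.4.

For the Bregman upper bound, put $n=\lfloor k/2\rfloor$ and take $\tau,V,\eta$ from Lemma 4.2. Run the scheme of Lemma 4.1 with $\phi=\phi_p$ and
$$a_t^\pm=\operatorname{prox}^\phi_{1/\tau}f_\pm\big(\nabla\phi^*(\nabla\phi(x_t)\pm\theta_t/\tau)\big).$$
Define $\theta_t^\pm$ by (15). Fact 2.1 gives
$$\pm\theta_t^\pm\in\partial f_\pm(a_t^\pm). \tag{20}$$
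Therefore
$$G_t(x,\theta)\ge f_+(a_t^+)+f_-(a_t^-)-(f_++f_-)(x)+\langle a_t^--a_t^+,\theta\rangle.$$
Let $\bar a^\pm$ be the averages of $a_1^\pm,\dots,a_n^\pm$. Average over $t$, use convexity, and maximize over $\|x\|,\|\theta\|\le1$. Lemma 4.1 gives
$$f_+(\bar a^+)+f_-(\bar a^-)+\|\bar a^+-\bar a^-\|-\inf_{\|x\|\le1}(f_++f_-)(x)\le C\tau/n. \tag{21}$$
The left side is at least $\operatorname{err}(\bar a^+)$, which proves the bound.

For the anisotropic bound, apply Lemmas 4.1 and 4.2 to $L_q$ and $\phi^*=\phi_q$, exchanging the roles of $x$ and $\theta$. The functions $G_t$ keep their form, $\tau$ becomes $n^{1/2-1/\max\{q,2\}}$, and (15) becomes
$$a_t^\pm=x_t\mp\tau\big(\nabla\phi^*(\theta_t^\pm)-\nabla\phi^*(\theta_t)\big).$$
Since $\nabla\phi^*$ is odd, this relation and (20) hold for
$$y_t^\pm=x_t\pm\tau\nabla\phi^*(\theta_t),\qquad a_t^\pm=\operatorname{aprox}^\phi_\tau f_\pm(y_t^\pm),\qquad\theta_t^\pm=\pm\nabla\phi\big((y_t^\pm-a_t^\pm)/\tau\big).$$
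Thus (21) follows as before. ∎

## 5 When do both mappings attain the Euclidean rate?

**Theorem 5.1 (characterization of Hilbert spaces).** Let $X\ne\{0\}$ be superreflexive, and let $Y=\ell_2(X)$.

1. If $E_k^B(\phi)=O(1/k)$ for some kernel $\phi$, then $X$ has Gaussian cotype $2$.
2. If $E_k^A(\psi)=O(1/k)$ for some kernel $\psi$, then $X^*$ has Gaussian cotype $2$.
3. Both kernels exist if and only if $X$ is isomorphic to a Hilbert space.

*Proof.* *Part 1.* Any unit vectors $v_1,\dots,v_n\in X$ form an $n^2$-configuration for $Y$, with $r=2$ and $L=n$. Theorem 3.3 gives $2^{-12}/(\rho n^{3/2})\le C/n^2$ for all large $n$. That is,
$$\mathbb E\Big\|\sum_{l=1}^n\sigma_lv_l\Big\|^2\ge cn, \tag{22}$$
with $c>0$ independent of $n$ and of the vectors.

Let $x_1,\dots,x_j\in X$ have positive integer squared norms. Apply (22) to a list containing $M\|x_i\|^2$ copies of $x_i/\|x_i\|$ for each $i$. Divide by $M$ and let $M\to\infty$. Fourth moments stay bounded, so the central limit theorem gives
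$$\mathbb E\Big\|\sum_i\gamma_ix_i\Big\|^2\ge c\sum_i\|x_i\|^2$$
for independent standard Gaussian variables $\gamma_i$. Scaling and continuity extend this to all finite families.

*Part 2.* Apply the same argument to $Y^*=\ell_2(X^*)$.

*Part 3.* Necessity is trivial if $\dim X<\infty$. Otherwise it follows from parts 1 and 2 and Fact 2.2(3).

Conversely, if $X$ is isomorphic to a Hilbert space, then $Y$ has an equivalent Hilbert norm $|\cdot|$. Take $\phi=\psi=|\cdot|^2/2$ and the methods of Theorem 4.3 with $p=2$. Since $V_2$ is bounded on bounded sets, (21) holds for the original norm, with a different constant. ∎

**Example 5.2.** On $Y=\ell_3\oplus_2\ell_{3/2}$, both $Y$ and $Y^*$ contain $\ell_3$. By Corollary 3.4, both $E_k^B(\phi)$ and $E_k^A(\phi)$ are at least $2^{-12}k^{-5/6}$ for every kernel.

**Remark 5.3.** The lower bounds concern deterministic methods that use one type of mapping, with kernels fixed in advance. They do not cover randomized methods, methods that mix the two types, or kernels built during the run.

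The Bregman lower bound uses indicator functions, and we have not shown that it persists when both functions are Lipschitz. We also do not claim that cotype $2$ alone suffices for the Bregman rate $1/k$.

For background on martingale and Bellman function methods in Banach spaces, see [19].
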